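\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random Access Broadcast: Stability for Given Transmission Probabilities Is \#P-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network is studied in which $N$ buffered sources with independent Bernoulli arrivals use slotted random access to broadcast to $M$ destinations over a collision channel. Deciding whether the queues are stable, for given transmission probabilities and arrival rates, is shown to be \#P-hard under polynomial-time Turing reductions. Here $N$ is part of the input, and the rates and probabilities are rational numbers written in binary. The result holds for every fixed $M$ and every fixed positive rational reception probability, so it includes classical buffered slotted ALOHA. A network on a randomly jammed channel is treated first, and its idle probability is shown to encode the number of solutions of a subset-sum problem. Three further sources then turn this probability into a stability question. It is \#P-hard even to tell whether the last source can sustain a fraction $1-2^{-N}$ of the rate it would have alone, or at most a fraction $2^{-N}$. Hence no exact stability criterion can be evaluated in polynomial time unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$. The hard instances use exponentially precise parameters. The conjecture that the stability and throughput regions agree after optimizing the transmission probabilities is not settled.
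\end{abstract}

%====================
\section{Introduction}
%====================

The stability of finite-user random access has been under study since Tsybakov and Mikhailov posed the problem in 1979 \cite{TM79}. When all sources are backlogged, the throughput has a product formula \cite{Abramson77}. When queues can empty, the service rate of each source depends on the state of all the others. Rao and Ephremides \cite{RE88} handled this interaction with dominant systems, which give the exact region for two sources. Szpankowski \cite{Szp94} gave a recursive criterion for $N$ sources, later extended to other coupled queues in \cite{BJL08}. It requires the stationary probabilities that groups of queues are empty, and no general formula for these is known. Explicit inner and outer bounds were derived from the stability rank in \cite{LE99}. Shrader and Ephremides \cite{SE07} carried those bounds over to {\it broadcast}, where a packet is repeated until $M$ destinations have it. In their tables the upper and lower bounds on the rate of the last source differ by as much as a factor of five.

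Sharper results are known under further assumptions. Anantharam \cite{Ana91} found the union of the stability regions over all transmission probabilities for a particular correlated arrival process. Bordenave, McDonald and Prouti\`ere \cite{BMP12} gave an explicit region that is asymptotically exact when there are many sources, in finitely many classes, with transmission probabilities of order $1/N$. On the negative side, Gamarnik showed that stability is undecidable for general constrained random walks and for certain scheduling policies \cite{Gam02}, and that stationary probabilities of such walks cannot be computed exactly \cite{Gam07}. These are the closest impossibility results we know. Their proofs design the transition rules of the system, and random access on a collision channel offers no such freedom. Each source is described by two numbers, and it interacts with the others only through collisions.

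In this paper we show that this rigid system already contains the problem of computing the permanent. Fix the number of destinations and the reception probability, and let $\alpha$ be the service rate of a source that has the channel to itself. Given the transmission probabilities and $\lambda_1,\ldots,\lambda_{N-1}$ in binary, the supremum of the stable rates of source $N$ trivially lies in $[0,\alpha]$. Theorem \ref{thm:main} states that it is \#P-hard to distinguish a supremum of at most $2^{-N}\alpha$ from one of at least $(1-2^{-N})\alpha$. Under standard complexity assumptions, this gives a negative answer to the search for an efficiently computable $N$-source stability region with given transmission probabilities. It applies to unicast as well as broadcast. The hard instances have parameters with polynomially many bits, so the theorem does not apply to a fixed $N$ or to approximations that allow a margin in every arrival rate.

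The reduction is built from known tools. These are dominant systems \cite{RE88}, the link between stability and idle probabilities \cite{Szp94}, light-traffic derivatives \cite{RS89}, perturbation of Markov chains in weighted norms \cite{Kar96}, Lyapunov functions that average over a stable subsystem \cite{FMM95}, and the bistability of ALOHA \cite{CH75}.

%======================================================
\section{Model and formulation} \label{sec:model}
%======================================================

We use the $N$-source model of \cite{SE07} with a common reception probability. In each slot a packet arrives at source $i$ with probability $\lambda_i$, independently over sources and slots, and joins an infinite buffer. A source that is backlogged at the start of a slot transmits its oldest packet with probability $p_i$. If two or more sources transmit, nothing is received. If exactly one transmits, each of the $M$ destinations receives the packet independently with probability $q$. A packet leaves its queue once every destination has received it. The integer $M\ge1$ and the rational number $q\in(0,1]$ are fixed throughout. The case $M=q=1$ is classical slotted ALOHA with Bernoulli arrivals.

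The number $R$ of collision-free transmissions that a packet needs is the maximum of $M$ independent geometric variables. It has a finite exponential moment, and
\begin{equation}
\frac1\alpha \triangleq E[R]=\sum_{j=1}^M\binom Mj\frac{(-1)^{j+1}}{1-(1-q)^j}
\end{equation}
is rational. We call $\lambda_i/\alpha$ the {\it load} of source $i$.

\subsection{Queueing stability}

Let $Q_i(t)$ be the queue length of source $i$ at the start of slot $t$, with all queues initially empty. The system is {\it stable} if
\begin{equation}
\lim_{y\to\infty}\liminf_{t\to\infty}\Pr\{\max_i Q_i(t)\le y\}=1 .
\end{equation}
Given $p_1,\ldots,p_N$ and $\lambda_1,\ldots,\lambda_{N-1}$, we write $\lambda_N^*$ for the supremum of the rates $\lambda_N$ that make the system stable, with $\sup\emptyset=0$.

We draw the value of $R$ for each packet when it arrives. The {\it workload} $W_i(t)$ is the number of collision-free transmissions that source $i$ still needs. Then $W(t)=(W_i(t))_i$ is a Markov chain with
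\begin{equation}
W_i(t+1)=W_i(t)-D_i(t)+A_i(t).
\end{equation}
Here $D_i(t)$ indicates a collision-free transmission by source $i$, and $A_i(t)$ is a copy of $R$ with probability $\lambda_i$ and is zero otherwise. We write $|w|$ for the sum of the coordinates of a state $w$, and $\tau$ for the first time $t\ge1$ at which the chain under study is in the all-empty state $0$.

Since $Q_i\le W_i$, tightness of the workloads implies stability. The largest value of $R$ drawn by time $t$ is almost surely $o(t)$. So if a workload grows linearly with positive probability, the system is unstable. We also use Foster's bound \cite{MT93}: if a nonnegative function $\Lambda$ has drift at most $-s<0$ at every nonzero state that can be reached from $w\neq0$, then $E_w[\tau]\le\Lambda(w)/s$.

\subsection{Dominant systems}

In a dominant system, some sources send dummy packets when they are empty \cite{TM79,RE88}. Run two systems with the same arrivals and the same transmission coins. Suppose that the second starts with workloads at least as large, and that every source sending dummy packets in the first also does so in the second. Then the workloads remain ordered. Indeed, if source $i$ has equal positive workloads in the two systems and is served in the second, then it is also served in the first.

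From the viewpoint of the remaining sources, those sending dummy packets jam each slot independently. We call a slot {\it open} if it is not jammed.

\subsection{Counting problems}

A problem is {\it \#P-hard} if the number of perfect matchings of a bipartite graph can be computed in polynomial time with an oracle for that problem. By Valiant's theorem \cite{Val79}, this is the usual notion under Turing reductions.

Let $a_1,\ldots,a_n$ be nonnegative integers, let $b$ be an integer, and let $1\le k\le n$. For $S\subseteq\{1,\ldots,n\}$ put $a(S)=\sum_{i\in S}a_i$, and define
\begin{equation}
F(a,b)=\sum_{|S|=k}\bigl(a(S)-b\bigr)^+ .
\end{equation}
Computing $F$ is \#P-hard. To see this, note that $F(a,b-1)-2F(a,b)+F(a,b+1)$ counts the $k$-sets with $a(S)=b$. Take a bipartite graph with vertices $0,\ldots,2k-1$ and $n\ge k$ edges. Give the edge $\{i,j\}$ the weight $(n+1)^i+(n+1)^j$, and let $b=\sum_{i=0}^{2k-1}(n+1)^i$. No carries occur in base $n+1$, so the sets counted are the perfect matchings.

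Let $\ell\ge n$ be the bit length of the instance $(a,b,k)$. The letter $C$ denotes a positive quantity of size at most $2^{\mathrm{poly}(\ell)}$, where the polynomial depends only on $M$ and $q$. Its value may change from line to line. It does not depend on the state of a chain or on any parameter that has not yet been fixed. We write $O^*(y)$ for a quantity of absolute value at most $Cy$. A requirement such as $\eta\le1/C$ can thus be met by a number with polynomially many bits.

%=========================================================
\section{A network of $n+1$ sources on a jammed channel}
\label{sec:core}
%=========================================================

\subsection{The channel model and service rates}

From $(a,b,k)$ we build a network that we call the {\it core}. It consists of a {\it gate}, source $0$, and $n$ {\it items}, sources $1,\ldots,n$. Each slot is open independently with probability $\gamma\in(0,1/2]$, and service is possible only in open slots. With small parameters $\eta>0$ and $x\ge0$, we set
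\begin{equation}
\begin{aligned}
p_0&=1-\sigma, & \lambda_0&=\alpha\gamma\rho, & &\text{where } \sigma=\eta^4,\quad \rho=2^{-k}(1-\eta b),\\
p_i&=\tfrac12(1+\eta a_i), \quad & \lambda_i&=\gamma x, & &i=1,\ldots,n .
\end{aligned}
\label{eqn:core}
\end{equation}
We always take $\eta\le1/C$. In particular $p_0\ge1/2$, $0<\rho\le1$, and $1/2\le p_i\le3/4$ for the items.

Suppose that the gate is backlogged and that $S$ is the set of backlogged items. The gate is served in an open slot with probability
\begin{equation}
\mu_S=(1-\sigma)2^{-|S|}\prod_{i\in S}(1-\eta a_i),
\end{equation}
so its workload has drift $\gamma d_S$, where $d_S=\rho-\mu_S$. With $\kappa=2^{-k-1}$, we have
\begin{equation}
d_S\le-\kappa\quad\text{if }|S|<k,\qquad
d_S=2^{-k}\eta\bigl(a(S)-b\bigr)+O^*(\eta^2)\quad\text{if }|S|=k .
\label{eqn:drift}
\end{equation}
Thus $k$ items with $a(S)>b$ overload the gate. The gate may then stay backlogged, and the items must wait for the rare slots in which it is silent by choice. This produces a long run of collisions. Such a run requires $k$ item arrivals, so it first affects the collision probability at order $x^k$.

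\subsection{The idle probability}

Let $f_E(w)$ be the probability that no core source transmits in state $w$, and let $f_C(w)$ be the probability that at least two do. When the core is positive recurrent, let $P_E(x)$ and $P_C(x)$ be their stationary means. The total load is $\gamma(\rho+nx/\alpha)$, and it equals $\gamma$ times the probability that exactly one core source transmits. Hence
\begin{equation}
P_E(x)=1-\rho-nx/\alpha-P_C(x).
\label{eqn:balance}
\end{equation}
The next theorem identifies the $k$th Taylor coefficient of $P_C$. Its bounds are uniform in $\gamma$, which is needed in Section \ref{sec:N}.

\begin{theorem} \label{thm:coef}
Let $0<\eta\le1/C$ and $0<\gamma\le1/2$, and put $B=C\sigma^{-4}$, with $C$ sufficiently large.

(i) For $0\le x\le1/B$ the core is positive recurrent. The function $P_C$ extends analytically to the complex disc $|x|\le1/B$, where $|P_C|\le B$.

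(ii) The coefficient $\chi_k(a,b)$ of $x^k$ in $P_C(x)$ satisfies
\begin{equation}
\eta^3\chi_k(a,b)=c\,F(a,b)+O^*(\sqrt\eta).
\label{eqn:coef}
\end{equation}
Here $1/C\le c\le C$, and $c$ depends on $n$, $k$ and $\gamma$ but not on $a$, $b$ or $\eta$.
\end{theorem}

The constant $c$ need not be known. It can be divided out by using the instance $a=0$, $b=-1$, for which $F=\binom nk$. A finite difference recovers $\chi_k$ from $k$ values of $P_C$, which leads to the following result.

\begin{theorem} \label{thm:extract}
From $(a,b,k)$ one can compute in polynomial time a number $\Delta\ge1/C$ and the parameters, other than $\gamma$, of $2k$ cores. These have $\eta\ge1/C$ and $0<x\le1/B$, and they satisfy the hypotheses of Theorem \ref{thm:coef}. For any common $\gamma\in(0,1/2]$, the value $F(a,b)$ can be computed in polynomial time from estimates of their $2k$ idle probabilities $P_E$ with error at most $2\Delta$.
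\end{theorem}

Both theorems are proved in the Appendix.

%=================================================
\section{A network of $N$ sources and $M$ destinations}
\label{sec:N}
%=================================================

\subsection{The channel model and service rates}

We now return to the model of Section \ref{sec:model}, which has no external jamming. Take one of the cores of Theorem \ref{thm:extract} and add three sources, so that there are $N=n+4$ in all. Put
\begin{equation}
\zeta=2^{-N-1},\qquad \gamma=\zeta\epsilon^2,\qquad m=2\zeta\epsilon(1-\epsilon),
\end{equation}
where $\epsilon>0$ is small, and use this $\gamma$ in the arrival rates (\ref{eqn:core}). Two of the new sources form the {\it pair}. Each has transmission probability $1-\epsilon$ and load $mu/2$, where $u\in(0,1)$ is a trial value for $P_E$. The third new source plays the role of source $N$ and has $p_N=1-\zeta$.

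While all three new sources are backlogged, the core sees open slots with probability $\gamma$. Each member of the pair is then served at the long-run rate $mP_E/2$. If $u>P_E$, this congested condition can persist forever. If $u<P_E$, it clears, and for small enough $\epsilon$ it is entered so rarely that source $N$ has almost the whole channel.

\subsection{Stability and throughput regions}

The next theorem, proved in the Appendix, makes this precise. In it $P_E$ is the idle probability of the core with $\gamma=\zeta\epsilon^2$.

\begin{theorem} \label{thm:compare}
Let $0<\epsilon\le1/C$, with $C$ sufficiently large and independent of $u$. Then the sources other than $N$ have total arrival rate at most $2^{-N}$, and the following hold.

(a) If $u\le P_E-\Delta$, the system is stable for every $\lambda_N\le(1-2^{-N})\alpha$.

(b) If $u>P_E$, the system is unstable for every $\lambda_N\ge2^{-N}\alpha$.
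\end{theorem}

We can now state the main result. An algorithm {\it distinguishes} two cases if it names the correct one on every input that belongs to either. On other inputs it may give either answer.

\begin{theorem} \label{thm:main}
Fix any $M\ge1$ and any rational $q\in(0,1]$. The input consists of $N$, rational transmission probabilities $p_1,\ldots,p_N\in(0,1)$, and positive rational arrival rates $\lambda_1,\ldots,\lambda_{N-1}$ with sum at most $2^{-N}$, all written in binary. It is \#P-hard to distinguish the following two cases.

(a) The system is stable for every $\lambda_N\le(1-2^{-N})\alpha$.

(b) The system is unstable for every $\lambda_N\ge2^{-N}\alpha$.
\end{theorem}

\begin{IEEEproof}
Given $(a,b,k)$, construct $\Delta$ and the $2k$ cores of Theorem \ref{thm:extract}. Choose one $\epsilon=2^{-\mathrm{poly}(\ell)}$ for which Theorem \ref{thm:compare} applies to all of them. They then share the same $\gamma$.

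For each core we locate $P_E$ by bisection, starting from $[u_-,u_+]=[0,1]$. We submit the $N$-source system with $u=(u_-+u_+)/2$ to the oracle. If the answer is (a), then $u\le P_E$ by Theorem \ref{thm:compare}(b), and we set $u_-=u$. If the answer is (b), then $u>P_E-\Delta$ by Theorem \ref{thm:compare}(a), and we set $u_+=u$. Throughout the search $u_-\le P_E\le u_++\Delta$. After $\lceil\log_2(1/\Delta)\rceil$ queries, $u_-$ is within $2\Delta$ of $P_E$. There are polynomially many queries, each of polynomial length, and Theorem \ref{thm:extract} now yields $F(a,b)$.
\end{IEEEproof}

\begin{corollary} \label{cor:main}
Fix $M$ and $q$ as above, and let the transmission probabilities and arrival rates be given in binary.
\begin{enumerate}
\item Deciding stability is \#P-hard.
\item Unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$, no polynomial-time algorithm computes bounds $\underline\lambda\le\lambda_N^*\le\overline\lambda$ with $\overline\lambda-\underline\lambda<(1-2^{1-N})\alpha$ for all inputs with $N\ge5$.
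\item Unless the polynomial hierarchy collapses, there is no polynomial-time verifiable system of polynomial-size certificates that is sound and complete for stability. The same holds for instability.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
A stability test at $\lambda_N=\alpha/2$ distinguishes (a) from (b). Bounds as in the second claim satisfy $\underline\lambda>2^{-N}\alpha$ in case (a) and $\underline\lambda\le2^{-N}\alpha$ in case (b). For the third claim, certificates would put stability in NP or coNP, which gives $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{P}^{\mathrm{NP}}$. The class on the left contains the polynomial hierarchy by Toda's theorem \cite{Toda91}.
\end{IEEEproof}

The second claim applies to any polynomial-time refinement of the bounds in \cite{LE99,SE07}, evaluated at given transmission probabilities. The third applies, for example, to any family of Lyapunov functions with short descriptions and efficiently checkable drift conditions.

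The throughput region behaves differently. For $N\ge2$ and positive loads $r_i=\lambda_i/\alpha$, there are probabilities with $r_i<p_i\prod_{j\ne i}(1-p_j)$ for all $i$ if and only if
\begin{equation}
\prod_{i=1}^N(1+r_is)<s\quad\text{for some }s>0 .
\end{equation}
For this standard fact, take $s=1/\prod_j(1-p_j)$ in one direction and $p_i=r_is/(1+r_is)$ in the other. The condition concerns a polynomial in one variable and can be tested in polynomial time. It is conjectured that the union of the stability regions over all transmission probabilities agrees with this set up to its boundary \cite{LE06,SE07}. Theorem \ref{thm:main} neither proves nor refutes this. It does show that, unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$, a proof cannot proceed by first finding a polynomial-time exact criterion for every choice of transmission probabilities, as is done for two sources.

%===================
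\section{Conclusions}
%===================

We have shown that deciding stability of $N$-source random access on a collision channel is \#P-hard when the transmission probabilities and arrival rates are given in binary. This holds with independent Bernoulli arrivals, for classical slotted ALOHA and for broadcast to any fixed number of destinations. The difficulty lies in the idle probabilities that appear in the recursive criterion of \cite{Szp94}. The hard instances can be exponentially close to the stability boundary when all rates are scaled together. Our result therefore leaves open whether that boundary can be located in polynomial time up to a common factor $1\pm\varepsilon$ in all the arrival rates.

%===================
\section{Appendix}
%===================

\subsection{Proof of Theorem \ref{thm:coef}}

We also use the {\it reference core}, obtained by putting $\eta=\sigma=0$ in (\ref{eqn:core}). Its quantities carry a star. It does not depend on $a$ or $b$, and it is symmetric in the items.

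\subsubsection{A weighted norm}

Let $\mathcal I$ be the identity operator and $\mathcal D$ the transition operator of the service step. Let $\mathcal R_if(w)=E[f(w+R\mathbf e_i)]$, where $\mathbf e_i$ is a unit vector. The transition operator of the core is
\begin{equation}
\mathcal P_x=\mathcal D\,\bigl(\mathcal I+\alpha\gamma\rho(\mathcal R_0-\mathcal I)\bigr)\prod_{i=1}^n\bigl(\mathcal I+\gamma x(\mathcal R_i-\mathcal I)\bigr).
\label{eqn:kernel}
\end{equation}
This is a polynomial in $x$, so it is defined for complex $x$.

Fix $\theta_0\in(0,1]$ with $E[e^{2\theta_0R}]<\infty$. For $H\ge1$ put
\begin{equation*}
\Lambda_H(w)=w_0+H\sum_{i=1}^nw_i,\qquad V=e^{\theta\Lambda_H},\qquad \theta=\frac{\kappa}{C_0H^2},
\end{equation*}
where $C_0\ge1/\theta_0$ depends only on $M$ and $q$ and is chosen below. Functions have the norm $\sup_w|f(w)|/V(w)$, measures have the norm $\sum_w|\nu(w)|V(w)$, and operators have the induced norm. We write $\nu[f]=\sum_w\nu(w)f(w)$.

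Since $\theta H\le\theta_0$, we have $\|\mathcal R_i\|\le C$. The operator $\mathcal D-\mathcal I$ is $\gamma$ times an operator of norm at most $2$, and that operator changes by $O^*(\eta)$ when we pass to the reference core. So (\ref{eqn:kernel}) gives, for $|x|\le1$ and uniformly in $H$,
\begin{equation}
\|\mathcal P_x-\mathcal I\|\le C\gamma,\qquad
\|\mathcal P_x-\mathcal P_0\|\le C\gamma|x|,\qquad
\|\mathcal P_x-\mathcal P_x^*\|\le C\gamma\eta .
\label{eqn:perturb}
\end{equation}

For a set $\mathcal G$ of nonzero states define
\begin{equation}
\mathcal B_x=1_{\mathcal G}\mathcal P_x1_{\mathcal G},\qquad
g_x=\delta_0\mathcal P_x1_{\mathcal G}(\mathcal I-\mathcal B_x)^{-1},
\label{eqn:green}
\end{equation}
where $\delta_0$ is the point mass at $0$. For small real $x\ge0$, the number $g_x(w)$ is the expected number of visits to $w\in\mathcal G$, starting from $0$, before the first time $t\ge1$ at which the chain is outside $\mathcal G$.

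\begin{lemma} \label{lem:norm}
Suppose that $\mathcal P_0\Lambda_H-\Lambda_H\le-\gamma\kappa$ on $\mathcal G$. Then $(\mathcal I-\mathcal B_x)^{-1}$ and $g_x$ are analytic on the disc $|x|\le1/(CH^2)$, and there
\begin{equation*}
\|(\mathcal I-\mathcal B_x)^{-1}\|\le CH^2/\gamma,\qquad \|g_x\|\le CH^2 .
\end{equation*}
The same statement holds for the reference core.
\end{lemma}

\begin{IEEEproof}
Let $Z$ be the one-step increment of $\Lambda_H$ at $x=0$. It vanishes unless the slot is open or the gate has an arrival, an event of probability at most $2\gamma$. On that event $|Z|\le H+R$, with $R$ independent of the event. Hence $E[Z^2e^{\theta|Z|}]\le c_1\gamma H^2$, where $c_1$ depends only on $M$ and $q$.

Take $C_0\ge2c_1$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives $\mathcal P_0V\le(1-\gamma\theta\kappa/2)V$ on $\mathcal G$. By (\ref{eqn:perturb}), $\|\mathcal B_x\|\le1-\gamma\theta\kappa/4$ for $|x|\le1/(CH^2)$. The Neumann series then gives analyticity and the first bound. The second bound follows because $\delta_0\mathcal P_x1_{\mathcal G}=\delta_0(\mathcal P_x-\mathcal I)1_{\mathcal G}$ has norm at most $C\gamma$.
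\end{IEEEproof}

\subsubsection{Proof of part (i)}

Take $H=2\cdot4^n/\sigma$, write $\Lambda'$ for this $\Lambda_H$, and let $\mathcal G$ be the set of all nonzero states. If some item is backlogged, then some item is served with probability at least $\gamma\sigma4^{-n}$. The drift of $\Lambda'$ at $x=0$ is then at most $\gamma(\rho-2)$. If only the gate is backlogged, the drift is $\gamma d_\emptyset$. Both are at most $-\gamma\kappa$. Item arrivals add $\gamma xnH/\alpha$ to the drift, so for $0\le x\le1/B$,
\begin{equation}
\mathcal P_x\Lambda'-\Lambda'\le-\gamma\kappa/2
\quad\text{and}\quad E_w[\tau]\le\frac{C|w|}{\gamma\sigma}\qquad(w\ne0).
\label{eqn:foster}
\end{equation}
This proves positive recurrence.

By regeneration at $0$, we have $P_C=U/T$, where
\begin{equation*}
U(x)=E_0\Bigl[\sum_{t<\tau}f_C(W(t))\Bigr]=g_x[f_C],\qquad T(x)=E_0[\tau]=1+g_x[1].
\end{equation*}
By Lemma \ref{lem:norm}, $U$ and $T$ are analytic and bounded by $C\sigma^{-2}$ for $|x|\le\sigma^2/C$. Since $T(0)\ge1$, Cauchy's estimate gives $|T|\ge1/2$ for $|x|\le\sigma^4/C$. This proves (i). The lemma also shows that, for each $w\neq 0$,
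\begin{equation*}
\psi_x(w)\triangleq E_w\Bigl[\sum_{t<\tau}f_C(W(t))\Bigr]=(\mathcal I-\mathcal B_x)^{-1}f_C(w)
\end{equation*}
is continuous at $x=0$.

\subsubsection{The first time that $k$ items are backlogged}

For the rest of this proof we take $H=2\cdot4^n$ and use the corresponding norm. Then $|w|^3\le CV(w)$. Let $\mathcal G$ now be the set of nonzero states with fewer than $k$ backlogged items, and let $\mathcal E$ be the set of states with at least $k$. The symbols in (\ref{eqn:green}) refer from now on to this $\mathcal G$.

The hypothesis of Lemma \ref{lem:norm} holds for both the core and the reference core. If $w_0>0$, it follows from (\ref{eqn:drift}). If $w_0=0$, some item is served with probability at least $\gamma4^{-n}$. Since $H\le C$, the bounds of the lemma no longer involve $\sigma$.

Define
\begin{equation}
\nu_x=(\delta_0+g_x)\mathcal P_x1_{\mathcal E}=(\delta_0+g_x)(\mathcal P_x-\mathcal P_0)1_{\mathcal E}.
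\label{eqn:entrance}
\end{equation}
The two expressions agree because $\mathcal E$ cannot be entered without an item arrival. For small real $x\ge0$, the number $\nu_x(w)$ is the probability that the chain started at $0$ enters $\mathcal E$ before time $\tau$ and does so at $w$. The resolvent identity gives
\begin{equation*}
g_x-g_x^*=(\delta_0+g_x^*)(\mathcal P_x-\mathcal P_x^*)1_{\mathcal G}(\mathcal I-\mathcal B_x)^{-1}.
\end{equation*}
For $|x|\le1/C$, Lemma \ref{lem:norm} and (\ref{eqn:perturb}) therefore yield $\|g_x-g_x^*\|\le C\eta$. By (\ref{eqn:entrance}), $\|\nu_x\|\le C\gamma$ and $\|\nu_x-\nu_x^*\|\le C\gamma\eta$ on the same disc.

The coefficient of $x^j$ in $\mathcal P_x$ raises the number of backlogged items by at most $j$. So the power series of $\nu_x$ starts with a term $x^k\nu$, and $\nu$ is supported on states with exactly $k$ backlogged items. The measure $\nu$ is nonnegative, being the limit of $x^{-k}\nu_x$ as $x\downarrow0$. The same holds for $\nu^*$, which is invariant under permutations of the items. We claim that
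\begin{equation}
\|\nu\|,\|\nu^*\|\le C\gamma,\qquad \|\nu-\nu^*\|\le C\gamma\eta,\qquad \nu^*[1]\ge8^{-k}\gamma .
\label{eqn:nu}
\end{equation}
The upper bounds are Cauchy's estimates; note that $C^k$ is again of size $2^{\mathrm{poly}(\ell)}$.

For the lower bound, consider the following event. Item $1$ has an arrival in the first slot. There follow $k-1$ blocks of $\lceil1/\gamma\rceil$ slots, none of them open, and item $j+1$ has an arrival during block $j$. On this event the chain enters $\mathcal E$ before time $\tau$. Since $(1-\gamma)^{\lceil1/\gamma\rceil}\ge1/8$, its probability is at least $(1-o(1))8^{-k}\gamma x^k$ as $x\downarrow0$. This proves (\ref{eqn:nu}).

The strong Markov property gives
\begin{equation*}
U(x)=g_x[f_C]+\nu_x[\psi_x],\qquad T(x)=1+g_x[1]+\sum_w\nu_x(w)E_w[\tau].
\end{equation*}
Let $x\downarrow0$ with the other parameters fixed. Then $x^{-k}\nu_x\to\nu$ in norm and $\psi_x\to\psi_0$ pointwise. By (\ref{eqn:foster}), $\psi_x(w)\le E_w[\tau]$ is bounded by a fixed multiple of $V(w)$. Dominated convergence gives $\nu_x[\psi_x]=x^k\nu[\psi_0]+o(x^k)$, and the last term of $T(x)$ is $O(x^k)$. Also $g_0[f_C]=0$, because at $x=0$ only the gate ever becomes backlogged. Hence
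\begin{equation*}
P_C(x)=\frac{g_x[f_C]}{1+g_x[1]}+\frac{\nu[\psi_0]}{T(0)}\,x^k+o(x^k).
\end{equation*}
The first term is analytic and bounded by $C$ on a disc of radius $1/C$, by the argument of part (i) with $H\le C$. Its $k$th coefficient is therefore $O^*(1)$. The quantity $1/T(0)$ is the probability that the gate, running alone, is empty, which is $1-\rho/(1-\sigma)$. We conclude that
\begin{equation}
\chi_k(a,b)=\bigl(1-2^{-k}+O^*(\eta)\bigr)\nu[\psi_0]+O^*(1).
\label{eqn:chik}
\end{equation}

\subsubsection{The collisions that follow}

It remains to estimate $\psi_0$ on the support of $\nu$.

\begin{lemma} \label{lem:run}
Let $w$ be a state whose set $S$ of backlogged items has size $k$. Then
\begin{equation*}
\gamma\sigma\,\psi_0(w)=d_S^+\,\phi(w)+O^*(\eta^{3/2}|w|^3).
\end{equation*}
The function $\phi$ does not depend on $a$, $b$ or $\eta$, is invariant under permutations of the items, and satisfies $1/C\le\phi(w)\le C|w|^2$.
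\end{lemma}

\begin{IEEEproof}
Here $x=0$. Write $\mu=\mu_S$ and $d=d_S$, and note that $d=O^*(\eta)$. By the {\it run} we mean the slots up to and including the first one in which an item of $S$ empties. Let $L_+$ and $L_0$ be the numbers of slots of the run in which the gate is backlogged and empty, respectively.

Call a slot {\it useful} if it is open and the gate does not transmit. Items are served only in useful slots. Let $J$ be the number of useful slots in the run. Each of them serves an item with probability at least $4^{-n}$, and the run ends after at most $|w|$ such services. So $E[J^j]\le C|w|^j$ for $j\le4$.

Generate the items' coins from one sequence in useful slots and from an independent sequence in all other slots. Continue the evolution of the gate forever as if $S$ stayed backlogged. This evolution does not use the first sequence, while $J$ depends only on the first sequence. The two are therefore independent. Let $\beta_j$ be the probability that the gate is backlogged in the $j$th useful slot. Given the past, a slot is useful with probability $\gamma\sigma$ if the gate is backlogged and with probability $\gamma$ otherwise. Hence
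\begin{equation}
\gamma\sigma E[L_+]=\sum_{j\ge1}\Pr\{J\ge j\}\beta_j,\qquad \gamma E[L_0]\le E[J].
\label{eqn:count}
\end{equation}

{\it The gate at open slots.} Let $Y_1,Y_2,\ldots$ be the workload of the gate at the starts of successive open slots. From one to the next it loses one unit with probability $\mu$ if it is positive, and it gains an independent amount distributed as $\tilde A$. Here $\tilde A$ is the work that arrives in a geometric number of slots of mean $1/\gamma$. Direct calculation gives
\begin{equation*}
E[\tilde A]=\rho,\qquad
E[\tilde A(\tilde A-1)]=\alpha\rho E[R(R-1)]+2(1-\gamma)\rho^2 .
\end{equation*}
The $j$th factorial moment of the number of packets in $\tilde A$ is at most $j!$, so $E[\tilde A^3]\le C$. The variable $Y_1-w_0$ has mean $(1-\gamma)\rho$ and is stochastically at most $\tilde A$. Let $G(z)=E[z^{\tilde A}]$.

Let $z_0$ be the probability that $Y$, started at $1$, ever reaches $0$. Let $z_\sigma\le z_0$ be the probability that it does so with no useful slot on the way. Since $Y$ decreases by at most one in a step, the same probabilities from level $i$ are $z_0^i$ and $z_\sigma^i$. First-step analysis gives
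\begin{equation*}
z_s=G(z_s)\bigl(\mu+(1-s-\mu)z_s\bigr),\qquad s\in\{0,\sigma\},
\end{equation*}
and $z_0$ is the smallest root in $[0,1]$ of its equation. Put $y_s=1-z_s$ and
\begin{equation*}
\Gamma(y)=G(1-y)\bigl(1-(1-\mu)y\bigr)-(1-y).
\end{equation*}
Then $y_0$ is the largest zero of $\Gamma$ in $[0,1]$, while $y_\sigma\ge y_0$ and $\Gamma(y_\sigma)\le\sigma$. The function $\Gamma$ is convex, and
\begin{equation*}
\Gamma(y)=-dy+\omega y^2+O^*(y^3),\qquad
\omega=\tfrac12E[\tilde A(\tilde A-1)]+\rho(1-\mu).
\end{equation*}
Setting $\rho=\mu=2^{-k}$ in $\omega$ gives a number $\omega^*$ with $2^{-k-1}\le\omega^*\le C$, and $\omega=\omega^*+O^*(\eta)$.

Let $y_\pm=d^+/\omega^*\pm C_1\eta^2$, where $C_1\le C$ is sufficiently large and $\eta\le1/C_1$. For $0<y\le y_+$ we have $y=O^*(\eta)$, and so $\Gamma(y)/y=-d+\omega^*y+O^*(\eta^2)$, with constants that do not depend on $C_1$. It follows that $\Gamma(y_+)\ge C_1\eta^4>\sigma$. By convexity and $\Gamma(0)=0$, we have $\Gamma>\sigma$ on $[y_+,1]$, and so $y_\sigma<y_+$. If $y_->0$, then $\Gamma(y_-)<0$, and so $y_0>y_-$. In all cases
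\begin{equation}
y_s=d^+/\omega^*+O^*(\eta^2),\qquad s\in\{0,\sigma\}.
\label{eqn:root}
\end{equation}

{\it The probabilities $\beta_j$.} Let $X_j$ be $Y_1$ plus $j-1$ independent copies of $\tilde A$. The probability that the gate is empty in all of the first $j$ useful slots is
\begin{equation*}
E[z_\sigma^{Y_1}]\,G(z_\sigma)^{j-1}=E[z_\sigma^{X_j}].
\end{equation*}
Suppose instead that the gate is empty in the $j$th useful slot but backlogged in an earlier one. Then one of its first $j$ passages to $0$ is completed and contains a useful slot. This has probability at most
\begin{equation*}
E[z_0^{Y_1}-z_\sigma^{Y_1}]+(j-1)\bigl(G(z_0)-G(z_\sigma)\bigr)\le(w_0+j)(z_0-z_\sigma).
\end{equation*}
Now $|1-(1-y)^i-iy|\le i^2y^2$ for $0\le y\le1$, and $E[X_j]=w_0+\rho(j-\gamma)$. Together with (\ref{eqn:root}), these facts give
\begin{equation*}
\beta_j=\frac{d^+}{\omega^*}\bigl(w_0+2^{-k}(j-\gamma)\bigr)+O^*\bigl(\eta^2(w_0+j)^2\bigr).
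\end{equation*}
Put $\Sigma(J)=\sum_{j=1}^J\bigl(w_0+2^{-k}(j-\gamma)\bigr)$. By (\ref{eqn:count}),
\begin{equation}
\gamma\sigma E[L_+]=\frac{d^+}{\omega^*}E[\Sigma(J)]+O^*(\eta^2|w|^3).
\label{eqn:Lplus}
\end{equation}

Let $J^*$ be defined like $J$, but with all item probabilities equal to $1/2$. Coupling the coins gives $\Pr\{J\ne J^*\}\le C\eta E[J^*]\le C\eta|w|$. By the Cauchy--Schwarz inequality,
\begin{equation}
\bigl|E[\Sigma(J)]-E[\Sigma(J^*)]\bigr|\le C\sqrt\eta\,|w|^3 .
\label{eqn:Jstar}
\end{equation}

{\it Collecting the terms.} In each of the $L_+$ slots we have $f_C=1-2^{-k}+O^*(\eta)$. By (\ref{eqn:Lplus}) and (\ref{eqn:Jstar}), these slots contribute $d^+\phi(w)+O^*(\eta^{3/2}|w|^3)$ to $\gamma\sigma\psi_0(w)$, where
\begin{equation*}
\phi(w)=(1-2^{-k})E[\Sigma(J^*)]/\omega^* .
\end{equation*}
This function has the stated properties, since $2^{-k-1}\le\Sigma(J^*)\le J^*(w_0+J^*)$. The $L_0$ slots contribute at most $\sigma E[J]\le C\sigma|w|$.

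After the run the chain stays in $\mathcal G\cup\{0\}$. By Foster's bound, the mean remaining time to reach $0$ is at most $E[\Lambda_H]/(\gamma\kappa)$, with $\Lambda_H$ evaluated at the end of the run. By Wald's identity, the mean workload of the gate at that time is $w_0+\gamma dE[L_+]+\gamma\rho E[L_0]$. The slots after the run therefore contribute at most
\begin{equation*}
C\sigma|w|+Cd^+\gamma\sigma E[L_+]=O^*(\eta^2|w|^3).
\end{equation*}
Adding the three contributions proves the lemma.
\end{IEEEproof}

\subsubsection{Proof of part (ii)}

Write $S(w)$ for the set of backlogged items in state $w$. Lemma \ref{lem:run}, (\ref{eqn:drift}) and (\ref{eqn:nu}) give
\begin{equation*}
\sigma\nu[\psi_0]=\frac{2^{-k}\eta}{\gamma}\sum_w\nu^*(w)\phi(w)\bigl(a(S(w))-b\bigr)^++O^*(\eta^{3/2}).
\end{equation*}
By symmetry, every $k$-set receives the same total weight $\nu^*[\phi]/\binom nk$ in this sum. Substituting in (\ref{eqn:chik}) and using $\sigma=\eta^4$, we obtain (\ref{eqn:coef}) with
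\begin{equation*}
c=\frac{2^{-k}(1-2^{-k})\,\nu^*[\phi]}{\gamma\binom nk}.
\end{equation*}
The bounds $1/C\le c\le C$ follow from (\ref{eqn:nu}) and Lemma \ref{lem:run}.

\subsection{Proof of Theorem \ref{thm:extract}}

Suppose that $X$ and $X'$ are within $1$ of $\chi_k(a,b)$ and $\chi_k(0,-1)$, respectively, for the same $\eta$ and $\gamma$. By (\ref{eqn:coef}),
\begin{equation*}
\eta^3X=cF(a,b)+O^*(\sqrt\eta),\qquad \eta^3X'=c\binom nk+O^*(\sqrt\eta).
\end{equation*}
We have $F(a,b)\le C$ and $c\ge1/C$. So we can fix $\eta=2^{-\mathrm{poly}(\ell)}$, independently of $\gamma$, such that $F(a,b)$ is the integer nearest to $\binom nkX/X'$. From now on $B$ is fixed and is at most $2^{\mathrm{poly}(\ell)}$.

For a step $\xi>0$ with $k\xi\le1/(2B)$, consider
\begin{equation}
\frac1{k!\,\xi^k}\sum_{j=1}^k(-1)^{k-j}\binom kjP_C(j\xi).
\label{eqn:diff}
\end{equation}
Since $P_C(0)=0$, this is a $k$th divided difference. It equals $P_C^{(k)}(x')/k!$ for some $x'\in[0,k\xi]$. By Theorem \ref{thm:coef}(i) and Cauchy's estimate for the derivative of order $k+1$, it differs from $\chi_k$ by at most $k(k+1)\xi B(2B)^{k+1}$. Fix $\xi=2^{-\mathrm{poly}(\ell)}$ so that this is at most $1/2$, and put $\Delta=2^{-k-2}\xi^k$. Errors of at most $2\Delta$ in the values of $P_C$ then change (\ref{eqn:diff}) by at most $1/2$.

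The $2k$ cores are those of the instances $(a,b)$ and $(0,-1)$ with $x=\xi,2\xi,\ldots,k\xi$. By (\ref{eqn:balance}), estimates of $P_E$ give estimates of $P_C$ with the same error. Expression (\ref{eqn:diff}) then supplies $X$ and $X'$.

\subsection{Proof of Theorem \ref{thm:compare}}

The numbers $\eta$, $x$, $\Delta$ and $\zeta$ are now fixed, and $C$ absorbs their reciprocals. It does not depend on $\epsilon$ or $u$. The loads are at most $C\epsilon$ for the pair and at most $C\epsilon^2$ for the core, which gives the claim about the total arrival rate. Below, $\mathcal P$ is the transition operator of the core with open probability $\gamma$.

\subsubsection{Part (b)}

Let the pair and source $N$ send dummy packets, and start the core empty. The core then evolves according to $\mathcal P$. Given the past, each member of the pair makes a collision-free transmission in slot $t$ with probability $mf_E(W(t))/2$. By the ergodic theorem and the strong law for bounded martingale differences, these transmissions have long-run rate $mP_E/2<mu/2$. Those of source $N$ have rate at most $\epsilon^2<2^{-N}\le\lambda_N/\alpha$.

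For each of these three sources, the work arrived minus the number of collision-free transmissions thus grows linearly, almost surely. So there is an integer $y$ such that, with probability at least $1/2$, all three differences stay above $-y$ at all times.

Start the original system with an empty core and with these three workloads at least $y$. On the event just described, the three sources never empty. The original system then agrees with the dominant one, and the three workloads grow linearly. Such a starting state is reached from the empty state with positive probability. It suffices that for $y$ slots exactly these three sources have arrivals and no source transmits. Hence the system is unstable.

\subsubsection{Part (a), a Lyapunov function}

For the core chain $\mathcal P$ define
\begin{equation*}
h(w)=\sum_{t\ge0}\bigl(E_0[f_E(W(t))]-E_w[f_E(W(t))]\bigr).
\end{equation*}
The function $f_E$ is nonincreasing. By the monotone coupling, $h$ is nondecreasing, and all terms of the sum are nonnegative. The two coupled chains agree once the upper one has reached $0$, so (\ref{eqn:foster}) gives $0\le h(w)\le C|w|/\gamma$. The chain is aperiodic, since it can remain at $0$. Telescoping the sum therefore gives
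\begin{equation}
\mathcal Ph-h=f_E-P_E .
\label{eqn:poisson}
\end{equation}

Now let only source $N$ send dummy packets. The other $N-1$ sources form a Markov chain with states $(w,v)$, where $w$ belongs to the core and $v=(v_1,v_2)$ to the pair. Put
\begin{equation*}
\Theta(w,v)=|v|+m\,h(w)+\Lambda'(w).
\end{equation*}
Given $v$, the slot is open for the core with a probability $\gamma'\in\{\zeta,\zeta\epsilon,\zeta\epsilon^2\}$, and $\gamma'\ge\gamma$. By monotonicity and (\ref{eqn:poisson}), the drift of $h$ is at most $f_E(w)-P_E$. Raising $\gamma$ to $\gamma'$ multiplies the service part of the drift of $\Lambda'$ by $\gamma'/\gamma$ and leaves the arrival part unchanged. By (\ref{eqn:foster}), the drift of $\Lambda'$ is thus at most $-\gamma'\kappa/2$ when $w\ne0$. When $w=0$ it is at most $C\gamma$.

If both members of the pair are backlogged, their total service probability is $mf_E(w)$. If exactly one is, it is $\zeta(1-\epsilon)f_E(w)\ge mf_E(w)$. So when $v\ne0$ the drift of $\Theta$ is at most
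\begin{equation*}
mu-mf_E(w)+m\bigl(f_E(w)-P_E\bigr)+C\gamma\le-m\Delta+C\epsilon^2\le-m\Delta/2 .
\end{equation*}
When $v=0$ and $w\ne0$, we have $\gamma'=\zeta$, and the drift is at most $2m-\zeta\kappa/2\le-m\Delta/2$. Both final inequalities hold for $\epsilon\le1/C$. By Foster's bound the chain is positive recurrent, and from any nonzero state
\begin{equation}
E_{(w,v)}[\tau]\le\frac{2\Theta(w,v)}{m\Delta}\le\overline\Theta(w,v)\triangleq C\Bigl(\frac{|v|}{\epsilon}+\frac{|w|}{\epsilon^2}\Bigr).
\label{eqn:hit}
\end{equation}

\subsubsection{Part (a), the first $N-1$ queues are usually empty}

Let $A$ be the vector of work that arrives at these sources in one slot. From the sizes of the loads,
\begin{equation}
\Pr\{A\ne0\}\le C\epsilon,\qquad E[\overline\Theta(A)]\le C .
\label{eqn:arr}
\end{equation}

Consider a state $s$ in which just one of these sources is backlogged, with workload $y$. Let $\tau'$ be the number of slots up to and including the first in which that source empties or an arrival occurs. During this time the source is served with probability at least $\zeta/2$ per slot, so $E[\tau']\le2y/\zeta$. The state at time $\tau'$ is either $0$ or at most $s$ plus the arrival vector of the last slot. The value of $\overline\Theta$ at that state is therefore at most
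\begin{equation*}
\sum_{t<\tau'}\bigl(\overline\Theta(s)+\overline\Theta(A(t))\bigr)1\{A(t)\ne0\}.
\end{equation*}
The event $\{t<\tau'\}$ is independent of $A(t)$. By (\ref{eqn:hit}) and (\ref{eqn:arr}),
\begin{equation*}
E_s[\tau]\le Cy\bigl(1+\epsilon\,\overline\Theta(s)\bigr).
\end{equation*}
This is at most $Cy^2$ if the source belongs to the pair, and at most $Cy^2/\epsilon$ if it belongs to the core.

Now start from the empty state and condition on the arrivals in the first slot. A single arrival to the pair contributes at most $C\epsilon E[R^2]$ to $E_0[\tau]-1$. A single arrival to the core contributes at most $C\epsilon^2E[R^2]/\epsilon$. By linearity of $\overline\Theta$ and independence across sources, arrivals at two or more sources contribute at most $\Pr\{A\ne0\}E[\overline\Theta(A)]\le C\epsilon$. Hence $E_0[\tau]\le1+C\epsilon$. The stationary probability that all $N-1$ queues are empty is $1/E_0[\tau]$, which is at least $1-\zeta$ for $\epsilon\le1/C$.

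Finally, start these $N-1$ sources in their stationary distribution, with source $N$ empty. The collision-free transmissions of source $N$, dummy packets included, form a stationary ergodic sequence of rate at least
\begin{equation*}
(1-\zeta)^2>1-2^{-N}\ge\lambda_N/\alpha .
\end{equation*}
Its arrivals are i.i.d.\ and independent of that sequence. By Loynes' theorem \cite{Loy62}, a queue with jointly stationary ergodic input and service has a tight workload when the mean input is below the mean service. All workloads of the dominant system are therefore tight. The original system, started empty, has workloads that are no larger, so it is stable.

\end{document}
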